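\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\frag}[1]{\ensuremath{\text{\normalfont\scshape #1}}}
\newcommand{\pgkey}{\frag{PG-Key}}
\newcommand{\pgkeys}{\frag{PG-Keys}}
\newcommand{\mpgkeys}{\frag{mPG-Keys}}
\newcommand{\gfd}{\frag{GFD}}
\newcommand{\ggd}{\frag{GGD}}
\newcommand{\cq}{\frag{CQ}}
\newcommand{\crpq}{\frag{CRPQ}}
\newcommand{\cqeq}{\ensuremath{\cq[=]}}
\newcommand{\cqneq}{\ensuremath{\cq[=,\neq]}}
\newcommand{\crpqeq}{\ensuremath{\crpq[=]}}
\newcommand{\crpqneq}{\ensuremath{\crpq[=,\neq]}}
\newcommand{\MAND}{\ensuremath{\mathtt{MANDATORY}}}
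\newcommand{\SING}{\ensuremath{\mathtt{SINGLETON}}}
\newcommand{\EXCL}{\ensuremath{\mathtt{EXCLUSIVE}}}

\title{A Short Proof of the Hierarchy of\\ Property Graph Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumbrava, Francis, Marsault and Sailly determined how PG-Keys compare with
Graph Functional Dependencies (GFD) and Graph Generating Dependencies (GGD).
Their results concern finite sets of constraints whose patterns are
conjunctive queries or conjunctive regular path queries. With equality
predicates only, GFD and the fragment 1GGD with one shared variable are
strictly weaker than PG-Keys, which are strictly weaker than GGD. With
inequality as well, PG-Keys and 1GGD coincide and lie strictly between GFD and
GGD. We give a short, self-contained proof of both theorems. The inclusions use
the known translations. All separations but one come from a single argument,
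which exchanges two vertices in a complete bipartite graph deprived of a
matching. The remaining separation uses a graph with two vertices and no edge.
The bipartite argument also shows that each additional shared variable makes
GGD strictly more expressive.
\end{abstract}

\section{Introduction}\label{sec:intro}

An integrity constraint typically states that wherever one pattern occurs in
the data, some equality holds or some other pattern occurs too. In relational
databases, these are the equality and tuple generating
dependencies~\cite{BV81}. Their counterparts for graphs are \emph{Graph
Functional Dependencies} (\gfd)~\cite{FWX16} and \emph{Graph Generating
Dependencies} (\ggd)~\cite{SFY20}. The \pgkeys{} language~\cite{PGKeys}, which
is part of PG-Schema~\cite{PGSchema}, is designed differently. The two sides of
a key share a single variable, and one of the keywords \MAND, \SING{} and
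\EXCL{} says what is required of it.

Dumbrava, Francis, Marsault and Sailly~\cite{DFMS} placed the three languages in
one framework and settled their relative expressive power. They compare finite
sets of constraints built from conjunctive queries (\cq) or conjunctive regular
path queries (\crpq). Write $n\ggd$ for the dependencies whose two sides share
at most $n$ variables. Their main results, Theorems~25 and~29 of~\cite{DFMS},
are the first two lines of Figure~\ref{fig:summary}.

The hard part of their proof is the strictness of the inclusions, for which
they give five arguments. The longest, for $n\ggd\subsetneq m\ggd$, attaches
large cliques to a cycle and reroutes the paths of a match, case by case,
without disturbing their inequalities. A second one glues two cliques together
and examines each keyword. The others use closure under induced subgraphs and
two small examples.

\begin{figure}[t]
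\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Predicates & Statement & Here & In~\cite{DFMS}\\
\hline
$=$ & $1\ggd,\ \gfd\subsetneq\pgkeys\subsetneq\ggd$
    & Thm.~\ref{thm:eq} & Thm.~25\\
$=,\neq$ & $\gfd\subsetneq 1\ggd=\pgkeys\subsetneq\ggd$
    & Thm.~\ref{thm:neq} & Thm.~29\\
either & $n\ggd\subsetneq m\ggd$ for $n<m$
    & Thm.~\ref{thm:levels} & Thm.~13\\
\hline
\end{tabular}
\caption{The hierarchy, for finite sets of constraints over \cq{} or \crpq.}
\label{fig:summary}
\end{figure}

\paragraph{Contributions.}
We reprove these results, together with the other relations shown in Figure~1
of~\cite{DFMS}. The statements and the translations are due to~\cite{DFMS}. Our
contribution is to replace the five separation arguments with two short ones.
\begin{enumerate}
\item \emph{One separation for all levels.} Whenever $n<m$, no finite set
mixing $n\ggd$s and \gfd s can say that any $m$ vertices with a given label have
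a common in-neighbor (Proposition~\ref{p:main}). The counterexample has no path
of length two, so nothing has to be rerouted. Matches are moved by an
automorphism, so inequalities need no separate treatment.
\item \emph{No keywords in the separations.} Every key unfolds into a $1\ggd$
or a \gfd. Since Proposition~\ref{p:main} allows mixed sets, its case $m=2$
separates \ggd{} from \pgkeys{} and its case $m=1$ separates $1\ggd$ from \gfd,
with or without inequality. The only other separation needed is
$\gfd\not\subseteq1\ggd$ in the absence of inequality, for which two isolated
vertices suffice (Proposition~\ref{p:two}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:prelim} recalls the framework. Section~\ref{sec:gen} contains
the results that hold with or without inequality, including the main
separation. Sections~\ref{sec:eq} and~\ref{sec:neq} derive the two hierarchies.
Section~\ref{sec:related} details what we take from earlier work, and
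Section~\ref{sec:conclusion} discusses the reach of the argument. All proofs are
given in full and rely on no outside result.

\section{Preliminaries}\label{sec:prelim}

We work in the framework of~\cite{DFMS}. Objects, labels, property keys, values
and variables come from disjoint infinite sets, and $[n]=\{1,\dots,n\}$.

\subsection{Data Model}

A \emph{(property) graph} is a finite directed multigraph in which each vertex
and each edge $o$ has a finite set of labels and, for finitely many property
keys $a$, a value $o.a$. A \emph{path} is a nonempty sequence of consecutive
edges, and an edge is identified with the path of length one. A path
\emph{spells} every word obtained by picking one label from each of its edges,
in order. When we specify no label for a vertex, an edge or a variable, it
bears a fixed default label~$\ell_0$.

\subsection{Query Languages}

A \emph{pattern} is a finite nonempty set of vertex variables and path
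variables. Each vertex variable has a label. Each path variable goes from one
vertex variable to another (possibly the same) and has a regular expression
over labels. It is an \emph{edge variable} if this expression describes only
words of length one. Patterns are called \crpq s, and those whose path
variables are all edge variables are called \cq s.

A \emph{term on $x$} is either $x$ itself or, if $x$ is a vertex or edge
variable, an expression $x.a$. An \emph{equality predicate} has the form $x=y$,
$x.a=y.b$ or $x.a=c$, where $c$ is a value. \emph{Inequality predicates} have
the same forms with $\neq$. A \emph{query} consists of a pattern and a finite
set of predicates on its variables.

\begin{definition}[Match]
A \emph{match} of a query in a graph is a map $h$ such that:
\begin{enumerate}
\item each vertex variable is sent to a vertex that bears its label;
\item each path variable is sent to a path that links the images of its two
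ends and spells a word of its regular expression;
\item each predicate is \emph{true under $h$}: its two sides are defined and
compare as stated, where $h(x.a)$ means $h(x).a$.
\end{enumerate}
\end{definition}

In particular, $t=t$ says that the term $t$ is defined. Equalities between
tuples of terms are read componentwise. The four query languages we consider
are \cqeq{} and \crpqeq, which have only equality predicates, and \cqneq{} and
\crpqneq, which have both kinds. A statement that names no language holds for
each of the four.

We write $S\land C$ for the query $S$ with the predicates $C$ added, and
$S\land T$ for the union of two queries with disjoint variables. The query $S'$
is the copy of $S$ in which each variable $z$ becomes a fresh variable $z'$, and
$t'$ is the corresponding copy of a term $t$. The query $S^x$ is defined in the
same way, except that $x$ keeps its name.

\subsection{Graph Constraint Languages}

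\begin{definition}[\ggd{} and \gfd]
A \ggd{} is a pair of queries $(S\Rightarrow T)$, its \emph{source} and
\emph{target}. The variables common to $S$ and $T$ are \emph{shared}, and two
matches are \emph{consistent} if they agree on them. A graph satisfies the
\ggd{} if each match of $S$ is consistent with some match of $T$.

A \gfd{} has the form $(S\Rightarrow C)$, where $C$ is a finite set of
predicates on the variables of $S$. A graph satisfies it if $C$ is true under
each match of $S$.
\end{definition}

A \gfd{} is a \ggd{} whose shared variables are those of $C$. Formally, its
target is the pattern of $S$, with the other variables renamed apart, together
with the predicates $C$.

\begin{definition}[\pgkey]
A \pgkey{} has the form $(S\Rightarrow\alpha(\bar\nu),T)$, where the queries $S$
and $T$ share exactly one variable $x$, and $\bar\nu$ is a tuple of terms on
variables of $T$. A \emph{key value of $o$} is a tuple $g(\bar\nu)$, all of
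whose entries are defined, where $g$ is a match of $T$ and $g(x)=o=h(x)$ for
some match $h$ of $S$. The keyword $\alpha$ determines when a graph satisfies
the key:
\begin{itemize}
\item \MAND: for each match $h$ of $S$, $h(x)$ has a key value;
\item \SING: no $o$ has two distinct key values;
\item \EXCL: distinct $o_1$ and $o_2$ never have a key value in common.
\end{itemize}
\end{definition}

Two sets of constraints are \emph{equivalent} if the same graphs satisfy them.
For classes of constraints over a fixed query language, $\mathcal A\subseteq
\mathcal B$ means that each constraint of $\mathcal A$ is equivalent to a finite
set of constraints of $\mathcal B$, and $\mathcal A=\mathcal B$ means that both
inclusions hold. We write $\mathcal A+\mathcal B$ for the union of the two
classes, so a set of constraints of $\mathcal A+\mathcal B$ may mix both kinds.

\section{Fragments and First Results}\label{sec:gen}

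\begin{definition}
For $n\geq0$, the classes $n\ggd$ and $n\gfd$ consist of the \ggd s and \gfd s
with at most $n$ shared variables. The class \mpgkeys{} consists of the keys
that use \MAND.
\end{definition}

We begin with two syntactic observations.

\begin{lemma}\label{l:split}
Each \gfd{} is equivalent to a finite set of \gfd s of the form
$(S\Rightarrow\{\gamma\})$. Hence $\gfd=2\gfd\subseteq2\ggd$.
\end{lemma}
\begin{proof}
Replace $(S\Rightarrow C)$ with the constraints $(S\Rightarrow\{\gamma\})$ for
$\gamma\in C$. A predicate mentions at most two variables.
\end{proof}

\begin{lemma}\label{l:unfold}
We have $\mpgkeys=1\ggd$ and $\pgkeys\subseteq1\ggd+\gfd$.
\end{lemma}
\begin{proof}
The key $(S\Rightarrow\MAND(\bar\nu),T)$ is equivalent to the $1\ggd$
$(S\Rightarrow T\land\{\bar\nu=\bar\nu\})$. Conversely, a $1\ggd$
$(S\Rightarrow T)$ that shares $x$ is equivalent to $(S\Rightarrow\MAND(x),T)$.
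If it shares no variable, first replace $T$ with $T\land S^x$ for any variable
$x$ of $S$.

For the other two keywords, let $\tilde S$ be a fresh copy of $S$ and put
$W=\tilde S\land T\land\{\tilde x=x,\ \bar\nu=\bar\nu\}$. Under the matches of
$W$, the pair $(x,\bar\nu)$ ranges exactly over the pairs formed by some $o$ and
a key value of $o$. So the key is equivalent to one of the \gfd s
\begin{align*}
\SING:\quad&\big(W\land W'\land\{x=x'\}\Rightarrow\{\bar\nu=\bar\nu'\}\big),\\
\EXCL:\quad&\big(W\land W'\land\{\bar\nu=\bar\nu'\}\Rightarrow\{x=x'\}\big).
\qedhere
\end{align*}
\end{proof}

We now come to the main separation. Fix a label $A\neq\ell_0$. For $m\geq1$,
the following constraint says that any $m$ vertices labeled $A$ have a common
in-neighbor:
\[
\varphi_m=\Big((x_1{:}A)\cdots(x_m{:}A)\ \Rightarrow\
(y)\to(x_1{:}A),\ \dots,\ (y)\to(x_m{:}A)\Big).
\]
It is an $m\ggd$ that uses only \cq s and no predicate, so it is available in
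all four query languages. We shall build a graph that violates $\varphi_m$ but
can be repaired at any one of $m$ vertices. Fewer than $m$ shared variables must
overlook one of these vertices.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=15mm,y=19mm,>=stealth]
\foreach \i in {1,2,3} {\node (u\i) at (\i+1,1) {$u_{\i}$};}
\foreach \p in {1,2,3,4} {\node (v\p) at (\p,0) {$v_{\p}$};}
\node at (5,0) {$\cdots$};
\node (v6) at (6,0) {$v_N$};
\foreach \i/\p in {1/2,1/3,1/4,1/6,2/1,2/3,2/4,2/6,3/1,3/2,3/4,3/6}
  {\draw[->] (u\i) -- (v\p);}
\draw[->,dashed,thick,red] (u1) -- (v1);
\end{tikzpicture}
\caption{The graph $G$ of Proposition~\ref{p:main} for $m=3$. Adding the dashed
edge gives $G_1$, where $v_1$ has the same in-neighbors as $v_4,\dots,v_N$.}
\label{fig:graph}
\end{figure}

\begin{proposition}\label{p:main}
Let $0\leq n<m$. No finite set of constraints of $n\ggd+\gfd$ is equivalent to
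$\varphi_m$.
\end{proposition}
\begin{proof}
Suppose that $\Psi$ is such a set. Let $k$ bound the number of variables of
each target in $\Psi$, and put $N=m+k+1$.

\smallskip\noindent\textbf{The graphs.}
Let $G$ have vertices $u_1,\dots,u_m$, further vertices $v_1,\dots,v_N$ labeled
$A$, which we call \emph{sinks}, and one edge $u_i\to v_p$ whenever $i\neq p$
(Figure~\ref{fig:graph}). It has no properties. For $j\in[m]$, let $G_j$ be $G$
with the missing edge $u_j\to v_j$ added.

The graph $G$ violates $\varphi_m$, because $v_1,\dots,v_m$ have no common
in-neighbor. Each $G_j$ satisfies $\varphi_m$, because there $u_j$ is an
in-neighbor of every sink. So each $G_j$ satisfies $\Psi$, and we reach a
contradiction by showing that $G$ does too.

Say that a variable \emph{touches} a sink under a match if it is sent to that
sink or to an edge entering it. Every path in these graphs is a single edge, so
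each variable touches at most one sink.

\smallskip\noindent\textbf{Proof that $G$ satisfies $\Psi$.}
Let $\psi\in\Psi$, and let $h$ be a match of its source in $G$. It is also a
match in each $G_j$. If $\psi$ is a \gfd, its predicates are true under $h$ in
$G_1$, hence in $G$.

Otherwise $\psi=(S\Rightarrow T)$ has fewer than $m$ shared variables. Choose
$j\in[m]$ such that no shared variable touches $v_j$ under $h$. Since $G_j$
satisfies $\psi$, there is a match $g$ of $T$ in $G_j$ that is consistent with
$h$. As $T$ has at most $k$ variables, one of the $k+1$ sinks $v_p$ with $p>m$
is not touched under $g$.

In $G_j$, both $v_j$ and $v_p$ receive exactly one edge from each $u_i$. Hence
exchanging $v_j$ with $v_p$, and $u_i\to v_j$ with $u_i\to v_p$ for every $i$,
is a label-preserving automorphism $\sigma$ of $G_j$. Thus $\sigma\circ g$ is a
match of $T$ in $G_j$. No variable touches $v_j$ under $\sigma\circ g$, so this
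match avoids the added edge and is a match in $G$. Finally, the shared
variables touch neither $v_j$ nor $v_p$ under $g$, so $\sigma$ fixes their
images and $\sigma\circ g$ is consistent with~$h$.
\end{proof}

\begin{theorem}\label{thm:levels}
For \cqeq, \cqneq, \crpqeq{} and \crpqneq, and for $0\leq n<m$, we have
$n\ggd\subsetneq m\ggd$.
\end{theorem}
\begin{proof}
The inclusion is syntactic, and $\varphi_m$ shows that it is strict.
\end{proof}

\begin{corollary}\label{c:sep}
We have $1\ggd\not\subseteq\gfd$ and $2\ggd\not\subseteq\pgkeys$.
\end{corollary}
\begin{proof}
By Proposition~\ref{p:main}, $\varphi_1$ is not expressible in \gfd, and
$\varphi_2$ is not expressible in $1\ggd+\gfd$. The latter class includes
\pgkeys{} by Lemma~\ref{l:unfold}.
\end{proof}

\section{Queries with Equality}\label{sec:eq}

We first show that the second inclusion of Lemma~\ref{l:unfold} is an equality,
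and then that neither of its two summands can be dropped.

\subsection{Inclusions}

\begin{proposition}\label{p:sum}
For \cqeq{} and \crpqeq, we have $\pgkeys=1\ggd+\gfd$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{l:split} and~\ref{l:unfold}, it suffices to express
$(S\Rightarrow\{\gamma\})$ with $1\ggd$s and keys. If $\gamma$ mentions a single
variable, this constraint is already a $1\ggd$. Otherwise $\gamma$ is $s=t$,
where $s$ is a term on some variable $x$ and $t$ is a term on another variable.
Take the two $1\ggd$s and the key
\[
\big(S\Rightarrow\{t=t\}\big),\qquad
\big(S\Rightarrow S^x\land\{s=t'\}\big),\qquad
\big(S\Rightarrow\SING(t'),S^x\big).
\]
In a given graph, let $B(o)$ be the set of defined values $g(t)$, where $g$
ranges over the matches of $S$ with $g(x)=o$. The three constraints say, in
order, that for each match $h$ of $S$,
\[
h(t)\in B(h(x)),\qquad h(s)\in B(h(x)),\qquad |B(h(x))|\leq1 .
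\]
Together they imply $h(s)=h(t)$. Conversely, suppose that $s=t$ is true under
every match. Since $h(s)$ depends only on $h(x)$, we get
$B(h(x))=\{h(s)\}=\{h(t)\}$, and all three hold.
\end{proof}

\subsection{Separations}

\begin{proposition}\label{p:two}
For \cqeq{} and \crpqeq, we have $\gfd\not\subseteq1\ggd$.
\end{proposition}
\begin{proof}
Let $D$ consist of two vertices, with no edge and no property. The \gfd{}
$((x)(y)\Rightarrow\{x=y\})$ fails in $D$ and holds in its two one-vertex
subgraphs. It is enough to show that a $1\ggd$ $(S\Rightarrow T)$ that holds in
both subgraphs also holds in $D$.

Let $h$ be a match of $S$ in $D$. Then $S$ has only vertex variables, all
labeled $\ell_0$, and only predicates of the form $z_1=z_2$. Let $v$ be the
image of the shared variable, or any vertex if there is none. The constant map
to $v$ is a match of $S$ in the subgraph $\{v\}$, so $T$ has a match in that
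subgraph. This is a match in $D$, and it is consistent with $h$.
\end{proof}

\begin{theorem}\label{thm:eq}
For \cqeq{} and \crpqeq, the classes $1\ggd=\mpgkeys$ and \gfd{} are
incomparable. Both are strictly included in \pgkeys, and
$\pgkeys\subsetneq2\ggd\subseteq\ggd$.
\end{theorem}
\begin{proof}
We have $1\ggd=\mpgkeys$ by Lemma~\ref{l:unfold}. The classes $1\ggd$ and \gfd{}
are incomparable by Corollary~\ref{c:sep} and Proposition~\ref{p:two}. So each
is strictly included in their sum, which is \pgkeys{} by
Proposition~\ref{p:sum}. This sum is included in $2\ggd$ by
Lemma~\ref{l:split}, and strictly so by Corollary~\ref{c:sep}.
\end{proof}

\section{Queries with Equality and Inequality}\label{sec:neq}

With inequality, a predicate can be negated and moved to the source. This is
the only change.

\begin{proposition}\label{p:neg}
For \cqneq{} and \crpqneq, we have $\gfd\subseteq1\ggd$.
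\end{proposition}
\begin{proof}
By Lemma~\ref{l:split}, consider $(S\Rightarrow\{\gamma\})$. If $\gamma$
mentions a single variable, we are done. Otherwise $\gamma$ compares two terms
$s$ and $t$. Let $\bar\gamma$ be $\gamma$ with $=$ and $\neq$ exchanged. Then
$\gamma$ is true exactly when $s$ and $t$ are defined and $\bar\gamma$ is not
true. So, for any variable $x$ of $S$, the constraint is equivalent to the three
$1\ggd$s
\[
\big(S\Rightarrow\{s=s\}\big),\qquad
\big(S\Rightarrow\{t=t\}\big),\qquad
\big(S\land\{\bar\gamma\}\Rightarrow\{x\neq x\}\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:neq}
For \cqneq{} and \crpqneq, we have
\[
\gfd\subsetneq1\ggd=\mpgkeys=\pgkeys\subsetneq2\ggd\subseteq\ggd .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{l:unfold} and Proposition~\ref{p:neg} give $\gfd\subseteq1\ggd$ and
\[
1\ggd=\mpgkeys\subseteq\pgkeys\subseteq1\ggd+\gfd\subseteq1\ggd .
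\]
Both strictness claims are Corollary~\ref{c:sep}.
\end{proof}

Figure~1 of~\cite{DFMS} contains one more class, which plays no part in the two
theorems. We include it for completeness. In any of the four query languages,
let $\gfd_c$ consist of the \gfd s all of whose predicates compare a property
with a constant.

\begin{proposition}\label{p:const}
The class $\gfd_c$ is included in both $1\ggd$ and \gfd. Some constraint that
belongs to both is not expressible in $\gfd_c$.
\end{proposition}
\begin{proof}
Each predicate of a $\gfd_c$ mentions one variable, so the splitting of
Lemma~\ref{l:split} yields $1\ggd$s. Now let $\chi=((x)\Rightarrow\{x.a=x.b\})$
with $a\neq b$. Given a finite set $\Psi$ of constraints of $\gfd_c$, pick
distinct values $c,d$ that do not occur in it. Consider the two graphs on a
single vertex $v$ in which $(v.a,v.b)$ is $(c,c)$ and $(c,d)$ respectively. No
predicate of $\Psi$ distinguishes them, so neither does $\Psi$, whereas $\chi$
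does.
\end{proof}

\section{Related Work}\label{sec:related}

The three constraint languages were introduced in~\cite{FWX16,SFY20,PGKeys},
and Fan and Lu~\cite{FL19} extended \gfd{} with equality of identifiers. The
closest work is~\cite{DFMS}, which contains the only earlier proof of the
hierarchy that we know of. Our Lemmas~\ref{l:split} and~\ref{l:unfold} are
their Lemma~12, Propositions~15 and~16 and Remark~17. Our
Propositions~\ref{p:sum} and~\ref{p:neg} use the translations of their
Propositions~19 and~28, with the cases merged by working with terms.
Proposition~\ref{p:two} is their Proposition~22 with identifiers in place of
values, and Proposition~\ref{p:const} follows their Propositions~18 and~24.

Proposition~\ref{p:main} also owes ideas to their Theorem~13: asking for a
common neighbor, using vertices adjacent to all but one of the distinguished
vertices, and replacing a vertex that the shared variables miss with an unused
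one. The graph $G$ itself is the familiar crown graph with extra sinks. The
simplification comes from three changes. All edges go from one side of a
bipartite graph to the other, which removes the path analysis. The repaired
graph is chosen \emph{after} the match and differs from $G$ by one edge, which
makes the replacement a single transposition. And \gfd s are allowed alongside
$n\ggd$s. As a result, Proposition~\ref{p:main} yields their Theorem~13 and the
separations of their Propositions~14 and~21 at once. Their Proposition~23 and
the translations of their Proposition~26 are no longer needed.

In the relational setting, classes of dependencies are usually separated by
closure properties, following Makowsky and Vardi~\cite{MV86}. Zhang, Zhang and
Jiang~\cite{ZZJ20} do this for frontier-guarded rules. Choosing a model for
each small part of an instance, and then mapping small parts of that model back
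into the instance, is the idea behind the locality property of Console,
Kolaitis and Pieris~\cite{CKP21}; see also~\cite{KP24}. Our proof follows this
scheme. Their property, however, concerns dependencies without inequalities or
path variables, and it counts all universally quantified variables rather than
the shared ones.

\section{Conclusion and Perspectives}\label{sec:conclusion}

The hierarchy of~\cite{DFMS} rests on few facts. In all four query languages,
\pgkeys{} are the sum of $1\ggd$ and \gfd. The first summand absorbs the second
exactly when inequality is available. Adding \gfd s never compensates for a
missing shared variable in $\varphi_m$. We close with two questions raised
in~\cite{DFMS}.

\paragraph{Connectedness.}
For $m\geq2$ the source of $\varphi_m$ is disconnected, but this is
inessential. Add to it vertex variables $y_1,\dots,y_m$ and $(r{:}A)$, with
edges $y_i\to x_i$ and $y_i\to r$, so that both sides become connected. Each
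$G_j$ still satisfies the constraint. The graph $G$ still violates it: send
$x_i$ to $v_i$, $r$ to $v_N$, and $y_i$ to any $u_l$ with $l\neq i$. The proof of
Proposition~\ref{p:main} uses nothing else about $\varphi_m$, so it applies to
this connected constraint too. We make no claim about the inclusions when all
patterns must be connected.

\paragraph{Underlying query language.}
Restricting each path variable to trails, or to shortest paths, changes no
match in $G$ or $G_j$. Proposition~\ref{p:main} therefore holds under these
semantics as well. The proof does not cover two-way navigation, where a single
path variable can visit every sink.

\end{document}
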